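# Deciding When Invariant Predictors Are Worse Than Guessing

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph surgery estimator predicts a target from an interventional distribution that is the same in every domain. It is then deployed on data in which no intervention takes place, so invariance alone does not bound its loss. We ask which of these estimators can be worse than guessing, and answer completely for logarithmic loss. A graphical criterion sorts every conditional causal query into three classes. A query is never worse than the best constant predictor, or can be worse than uniform guessing by a bounded factor, or can be wrong about a binary target with arbitrary confidence. We give a polynomial-time algorithm that finds a surgery estimator of the first kind whenever one exists. When no conditioning set is invariant, every surgery estimator is of the third kind. For a broad family of queries we determine the worst-case factor exactly: it is the sum capacity of an index coding problem.

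## 1 INTRODUCTION

A causal graph tells a learner which parts of a distribution survive a shift. One way to use it is to condition on features that separate the target $Y$ from the shift variable $S$ [15, 13]. Graph surgery [17] allows more predictors, namely all identifiable and invariant queries $P(Y\mid \mathrm{do}(\mathbf X),\mathbf W)$. Lee, Rahman and Kocaoglu [9] gave a polynomial-time algorithm, ID4IP, for finding such an estimator. It builds a few candidates from C-components near $Y$ and keeps the one with the lowest validation loss.

An invariant conditional distribution is a true conditional in the deployment domain, so its log loss is at most the entropy of $Y$. A surgery estimator has no such automatic guarantee.

$$A_2\leftrightarrow A_1\leftrightarrow Y,\qquad A_1\to B,\quad A_2\to B,\quad S\to B,\quad B\to Y$$

*Figure 1: The edges of a graph on which ID4IP can be wrong on every deployment sample.*

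In Figure 1, the candidates of ID4IP are $P(Y\mid\mathrm{do}(B))$ and $P(Y\mid \mathrm{do}(B),A_1)$. Let the two confounders $U_1,U_2$ be uniform on $\mathbb Z_s$, with $s$ large and even, and set

$$A_1=U_1+U_2,\qquad A_2=U_2,\qquad Y=\mathrm{parity}(B)\oplus \mathbf 1[B=U_1].$$

Both candidates predict the parity of $B$ with confidence $1-1/s$. If $B$ is independent uniform noise in training, their error is $1/s$. If $B=A_1-A_2$ in deployment, they are always wrong. Yet $P(Y\mid A_1,A_2,B)$ is invariant and always right.

Earlier analyses mostly concern minimax optimality. Sufficient conditions for it appear in [17, 10], and [16] shows that interventional predictors need not attain it. Liu et al. [10] give a three-variable example where surgery has larger squared loss than a constant. Kühne, Schur and Peters [8] show that, without latent confounding, the stable blanket is at least as good as the parents of $Y$ in every domain. The closest question is that of Tucci [19], whose "uprooted information" is the entropy of $Y$ minus our risk when $\mathbf W=\emptyset$. He asserts that it is nonnegative in all models exactly when the query is identifiable. Figure 1 contradicts this assertion.

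Our contributions are as follows.

1. We classify all conditional causal queries, under arbitrary latent confounding, by their worst-case log loss (Theorem 3.3).
2. We find in polynomial time a surgery estimator that is never worse than guessing, or certify that there is none (Theorem 3.6).
3. For layered queries, we express the exact worst-case loss, and the exact tempering that removes the harm, through index coding (Theorem 4.3).

## 2 BACKGROUND

**Definition 2.1 (Model).** Let $G$ be an acyclic directed mixed graph on $\mathbf V$. A model has independent exogenous variables, called *sources*: one private to each vertex and one shared by the ends of each bidirected edge. Each vertex is a function of its parents and its sources. Functions may ignore arguments. Alphabets are finite but otherwise arbitrary, and $P(\mathbf v)>0$ for all $\mathbf v$. The target $Y$ has $n\ge2$ values.

Vertices joined by a bidirected edge are *spouses*. A *C-component* is a connected component of the bidirected edges. We write $G_B$ for an induced subgraph. The set $An(B)$ includes $B$, while $Pa(B)$ excludes it. The selection variable $S$ is an extra root without spouses. Domains differ only in the mechanisms of its children.

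**Definition 2.2 (Graph surgery estimator [17, 9]).** A *query* is $q(y)=P(y\mid\mathrm{do}(\mathbf x),\mathbf w)$ for disjoint $\mathbf X,\mathbf W\subseteq\mathbf V\setminus\{Y\}$. It is a *graph surgery estimator* if it is identifiable, differs from $P(y)$ in some model, and satisfies $Y\perp\!\!\!\perp S\mid\mathbf X,\mathbf W$ in the graph $G_{\overline{\mathbf X}}$ obtained by deleting the edges into $\mathbf X$.

In [9] the separation is stated given $\mathbf W$ alone. That version implies ours, and the estimators we construct satisfy both.

**Definition 2.3 (Risk).** Let $(\mathbf X,\mathbf W,Y)$ be drawn from the model without intervention. The *risk* and the *risk exponent* of a query are

$$R(q)=\mathbb E[-\log q(Y)],\qquad \rho(q)=\sup_{\text{models}}\frac{R(q)}{\log n}.$$

The query is *safe* if $R(q)\le H(Y)$ in every model. It is *catastrophic* if for every $\varepsilon>0$ some model with binary $Y$ has $\Pr[q(Y)\le\varepsilon]\ge\frac12-\varepsilon$.

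The best constant predictor has risk $H(Y)$, and uniform guessing has risk $\log n$. Independent uniform variables show that $\rho\ge1$. A surgery estimator is the same in all domains, and any model can be the deployment domain. So $\rho$ is its worst deployment risk relative to guessing.

**Definition 2.4 (Projection and kernels [20, 18]).** Put $\mathbf K=\mathbf W\cup\{Y\}$ and $\mathbf O=\mathbf K\cup\mathbf X$. A vertex $v\in\mathbf O$ *reads* each source or vertex of $\mathbf O$ that has a directed path to $v$ with no interior vertex in $\mathbf O$. The *projection* $G'$ on $\mathbf O$ has $u\to v$ if $v$ reads $u$, and $u\leftrightarrow v$ if they read a common source.

Let $U_B$ be the sources read by $B\subseteq\mathbf O$. Substituting out the other variables gives equations $v=f_v(Pa_{G'}(v),U_v)$. For an assignment $o$ to $\mathbf O$, define

$$\mathcal E_B(o)=\{f_v(o_{Pa(v)},U_v)=o_v\text{ for all }v\in B\},\qquad Q_B(o)=\Pr[\mathcal E_B(o)]>0 .$$

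Then $Q_{\mathbf K}(o)=P(y,\mathbf w\mid\mathrm{do}(\mathbf x))$, and $Q_B(o)=P(o_B)$ if $B$ is closed under parents. Also $Q_{B\cup B'}=Q_BQ_{B'}$ for disjoint sets with no bidirected edge between them. We write $o^t$ for $o$ with the value of $Y$ replaced by $t$.

## 3 CLASSIFYING GRAPH SURGERY ESTIMATORS

We first state the criterion and then use it to search for estimators. All proofs are in Appendix A.

**Definition 3.1 (Pieces and blocks).** A *piece* is a C-component of $G'_{\mathbf W}$ that contains a child or a spouse of $Y$. It is *tied* if it contains a spouse of $Y$. The *main block* $D_0$ consists of $Y$ and all tied pieces. Each remaining piece is a *side block*.

The blocks are the C-components of $G'_{\mathbf K}$ whose kernels involve $Y$. Hence

$$q(t)\propto\prod_{\text{blocks }D}Q_D(o^t).\tag{1}$$

**Definition 3.2 (Leak).** For $B,B'\subseteq\mathbf K$, a *leak* from $B$ to $B'$ is a sequence

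$$b\leftrightarrow Z\to\cdots\to b'$$

in $G'$ with $b\in B$, $Z\in\mathbf X$ and $b'\in B'$. We allow $b=b'$. The leak *avoids* $Y$ if $Y$ is not on its directed part. The *leak graph* $\Gamma$ has the blocks as vertices, with an arc $D\to D'$ when $D$ leaks to $D'$. Loops count as cycles.

A leak carries the noise of $B$ to the inputs of $B'$. The estimator ignores this dependence because it treats $Z$ as externally set. Three patterns of leaks are especially harmful:

- **(C1)** $D_0$ leaks to $\{Y\}$.
- **(C2)** Some piece leaks to itself, avoiding $Y$.
- **(C3)** There are $k\ge2$ distinct tied pieces, each leaking to the next in cyclic order, avoiding $Y$.

Each pattern gives a loop in $\Gamma$. All of them can be tested by graph reachability.

**Theorem 3.3 (Trichotomy).** *Let $q$ be any query, and let $p$ be its number of pieces.*

*(a) If $\Gamma$ is acyclic, then $q$ is safe and $\rho(q)=1$.*

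*(b) If $\Gamma$ has a cycle and none of (C1)–(C3) holds, then*
$$1+\frac1{p+3}\le\rho(q)\le 3p+1 .$$

*(c) If one of (C1)–(C3) holds, then $q$ is catastrophic and $\rho(q)=\infty$. Under (C1) or (C2), the probability $\frac12-\varepsilon$ can be raised to $1-\varepsilon$.*

Thus a query that never loses to uniform guessing also never loses to the deployment marginal of $Y$. Every class contains surgery estimators, as the table shows. In its first two rows, $S\to X$.

| Graph | Estimator | Leaks | Class |
|---|---|---|---|
| $Y\leftrightarrow X\to W\leftarrow Y$ | $P(Y\mid\mathrm{do}(X),W)$ | one arc $D_0\to\{W\}$ | (a) |
| $W\leftrightarrow X\to Y\to W$ | $P(Y\mid\mathrm{do}(X),W)$ | a loop at $\{W\}$ through $Y$ | (b) |
| Figure 1 | both ID4IP candidates | (C1) | (c) |

Part (a) combines two known ideas. The kernels factor sequentially, as in [12], and $q$ is then a posterior based on a partial likelihood [5]. The main work lies in showing that every other query is unsafe, and in locating the boundary between (b) and (c).

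### 3.1 RELATIONSHIP WITH INVARIANT CONDITIONING SETS

Without confounding, surgery can only improve on the stable blanket [13, 8]. Let $\mathbf J$ consist of the common children of $S$ and $Y$ and all their descendants. The stable blanket predictor is $P(Y\mid\mathbf V\setminus(\mathbf J\cup\{Y\}))$.

**Corollary 3.4.** *Suppose $G$ has no bidirected edges and $Y\notin Ch(S)$. Intervene on $Ch(S)$ and condition on all other features. In every domain, the risk of this query is at most that of the stable blanket predictor.*

The situation is reversed in graphs where conditioning fails altogether, such as the front-door graph with a shifted treatment [17]. For $Z\in\mathbf V$, let $F_Z$ be the C-component of $Z$ in $G_{An(\{Y,Z\})}$. Then $S\in Pa(F_Y)$ exactly when there is an inducing path from $S$ to $Y$, that is, when no set d-separates them [20].

**Theorem 3.5.** *If $S\in Pa(F_Y)$, then every graph surgery estimator satisfies (C1) and is catastrophic.*

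ID4IP tests whether $S$ is a parent of the maximum ancestral confounded set of $Y$, which is a subset of $F_Y$. Safety requires the test on the larger set.

### 3.2 FINDING A SAFE ESTIMATOR

**Algorithm 1: Safe-IP$(S,Y,G)$**

1. If $S\in Pa(F_Y)$, return **FAIL**.
2. If $Y$ has a parent, return $P(Y\mid\mathrm{do}(Pa(F_Y)),\,F_Y\setminus\{Y\})$.
3. For each child or spouse $Z$ of $Y$: if $S\notin Pa(F_Z)$, return $P(Y\mid\mathrm{do}(Pa(F_Z)\setminus\{Y\}),\,F_Z\setminus\{Y\})$.
4. Return **FAIL**.

**Theorem 3.6.** *Safe-IP returns a safe graph surgery estimator if one exists, and FAIL otherwise. It runs in time $O(|\mathbf V|(|\mathbf V|+|\mathbf E|))$, where $\mathbf E$ is the edge set.*

On Figure 1 it returns $P(Y\mid\mathrm{do}(B),A_1,A_2)=P(Y\mid A_1,A_2,B)$.

## 4 EXACT RISK ANALYSIS

Along a cycle of side blocks, each kernel can be a correct likelihood while their product counts the same evidence more than once. Index coding measures how large this overcounting can be.

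**Definition 4.1 (Index coding [3, 2]).** Let $\Delta$ be a loopless digraph with in-neighborhoods $N(i)$. Each vertex $i$ has a message $h_i\in\mathbb Z_{s_i}$. An *index code* is a map $\phi$ from message tuples to a set of size $m\ge2$ such that each $h_i$ is a function of $\phi(h)$ and $h_{N(i)}$. For positive weights $\beta_i$, the *weighted sum capacity* is

$$\sigma_\beta(\Delta)=\sup_{\text{codes}}\frac{\sum_i\beta_i\log s_i}{\log m}.$$

It is finite because $s_i\le m$. We write $\sigma$ when all weights are 1.

**Definition 4.2 (Layered query).** A query is *layered* if:

- $\Gamma$ has no loop and no arc into $D_0$;
- no vertex of a side block is an ancestor of $D_0$;
- for distinct side blocks $D,D'$, either all or none of the vertices of $D$ are ancestors of $D'$.

Its *coding digraph* $\Delta$ has as vertices the sources read by side blocks. There is an arc $u\to u'$ if some $Z\in\mathbf X$ reads $u$ and is an ancestor of the block that reads $u'$.

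For example, if $Y$ has no parents and $G'_{\mathbf K}$ has no bidirected edges, then every non-catastrophic query is layered.

Give each side block a weight $\beta_D>0$, and give its sources the same weight. The *tempered predictor* is

$$q_\beta(t)\propto Q_{D_0}(o^t)\prod_{D\ne D_0}Q_D(o^t)^{\beta_D}.$$

Risk and safety are defined for $q_\beta$ as for $q$.

**Theorem 4.3.** *For a layered query,*
$$\rho(q_\beta)=\max\{1,\sigma_\beta(\Delta)\}.$$
*Moreover, $q_\beta$ is safe if and only if $\sigma_\beta(\Delta)\le1$.*

**Corollary 4.4.** *Given a nonempty loopless digraph $\Delta$, form the causal graph with edges $Y\to W_i$, $W_i\leftrightarrow X_i$, $S\to X_i$, and $X_j\to W_i$ for $j\in N(i)$. Then*
$$P(y\mid\mathrm{do}(\mathbf x),\mathbf w)\propto P(y)\prod_iP(w_i\mid y,x_{N(i)})$$
*is a graph surgery estimator with risk exponent $\sigma(\Delta)$.*

This is the estimator that Theorem 3.8 of [9] builds from the children of $Y$. Its exponent is $k/(k-1)$ for a directed $k$-cycle and $k$ for the complete digraph on $k$ vertices. Evaluating the worst-case risk of these estimators is therefore the same problem as evaluating the sum capacity of index coding on arbitrary digraphs.

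## 5 CONCLUSION

Cycles of leaks determine whether a surgery estimator can be worse than guessing, and three patterns determine whether the harm is unbounded. The criterion can be checked before any data are seen.

The guarantees are specific to log loss, as the squared-loss example of [10] shows. Our lower bounds also use large feature alphabets. The exact exponent of non-layered queries in class (b) remains open, as does the problem of finding the most accurate safe estimator.

## A PROOFS

Graph relations refer to $G'$ unless stated otherwise. Let $O$ be the random value of $\mathbf O$. For a piece $C$, put $\ell_C(t)=Q_C(O^t)/Q_C(O)$. We often use that any spouse of a block lies in that block or in $\mathbf X$.

### A.1 THEOREM 3.3(a) AND COROLLARY 3.4

**Lemma A.1.** *Let $\mathcal D\ni D_0$ be a family of blocks that induces an acyclic subgraph of $\Gamma$. The predictor proportional to $\prod_{D\in\mathcal D}Q_D(O^t)$ has risk at most $H(Y)$.*

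*Proof.* For each $D\in\mathcal D$, add arcs from every vertex of $D$ to every spouse of $D$ in $\mathbf X$. A directed cycle would contain added arcs, and the segments between them would form a closed sequence of leaks in $\mathcal D$. So the enlarged graph has a topological order.

For $v\in D$, no vertex outside $D$ that precedes $v$ is a spouse of $D$. Therefore

$$P(o_v\mid o_{<v})=\frac{Q_{\mathbf O_{\le v}}(o)}{Q_{\mathbf O_{<v}}(o)}=\frac{Q_{D_{\le v}}(o)}{Q_{D_{<v}}(o)},\qquad\text{so}\qquad Q_D(o)=\prod_{v\in D}P(o_v\mid o_{<v}).$$

Factors before $Y$ do not involve $t$. Start from $\pi(t)=P(t\mid O_{<Y})$, whose risk is at most $H(Y)$. Multiply in the later factors in order, normalizing each time. The factor of $v$ lowers the risk of the current predictor $\pi$ by

$$\mathbb E\log\frac{P(O_v\mid O_{<v})}{\sum_t\pi(t)P(O_v\mid O^t_{<v})}.$$

Since $\pi$ depends only on $O_{<v}$, the denominator is a probability distribution in $O_v$ given $O_{<v}$. The decrease is thus an expected relative entropy, and is nonnegative. ∎

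Taking all blocks proves Theorem 3.3(a). For Corollary 3.4, choose a topological order with $\mathbf J$ last. Just before $\mathbf J$, the current predictor is the normalized product of the factors of $Y$ and of its children outside $\mathbf J$. This is the stable blanket predictor, and later steps cannot raise the risk. ∎

### A.2 THE UPPER BOUND IN THEOREM 3.3(b)

**Lemma A.2.** *Let $C$ be a piece. Let $A\supseteq C\cup\{Y\}$ contain the parents of each of its vertices other than $Y$, and no spouse of $C$ from $\mathbf X$. Work under $\mathrm{do}(Y=y)$ and fix all sources outside $U_C$. Then:*

*(i) given $O_A$, the law of $U_C$ is its prior conditioned on $\mathcal E_C(O)$;*

*(ii) $\ell_C(t)$ has mean 1 for every $t$.*

*Proof.* No vertex of $A\setminus(C\cup\{Y\})$ reads $U_C$. Solving the equations of these vertices extends each value $c$ of $C$ to an assignment $a(c)$ on $A$. We have $O_A=a(c)$ exactly on $\mathcal E_C(a(c))$, which gives (i).

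Now let the equations of $C$ read $t$ while all others still read $y$. This system is recursive, so the events $\mathcal E_C(a(c)^t)$ partition the values of $U_C$. The mean in (ii) is therefore $\sum_cQ_C(a(c)^t)=1$. ∎

Assume the hypotheses of (b). Then $p\ge1$, since otherwise a cycle would give (C1). Write $\mathbb E_y$ for expectation under $\mathrm{do}(Y=y)$. This intervention changes nothing on the event $Y=y$. So every nonnegative function $\psi$ of $O$ and the sources satisfies

$$\mathbb E\,\psi\le\sum_y\mathbb E_y\,\psi.\tag{2}$$

Put $\theta=Q_{\mathbf K}(O)/Q_{\mathbf W}(O)$. Since $Q_{\mathbf K}\le Q_{\mathbf W}$,

$$\frac1{q(Y)}\le\frac1\theta\sum_t\prod_C\ell_C(t)\le\frac1\theta\prod_C\sum_t\ell_C(t),\tag{3}$$

where $C$ ranges over the pieces.

For each $C$, let $A$ consist of $Y$, $C$, and the vertices with a directed path to $C$ that avoids $Y$. Since (C2) fails, Lemma A.2(ii) applies, and (2) gives $\mathbb E\sum_t\ell_C(t)\le n^2$. By Jensen's inequality, the product in (3) contributes at most $2p\log n$ to the risk.

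It remains to bound $\mathbb E\log(1/\theta)$. Since (C2) and (C3) fail, we can order the tied pieces $C_1,\dots,C_k$ so that all leaks among them that avoid $Y$ go strictly forward. Define

$$\theta_j(o,u)=\Pr\big[\mathcal E_Y(o)\ \big|\ \mathcal E_{C_i}(o)\text{ for }i\le j,\ \ U_{C_i}=u_{C_i}\text{ for }i>j\big],$$

and evaluate it at the realized variables and sources. Without intervention these values are almost surely positive, and $\theta_k=\theta$.

Since (C1) fails, no proper ancestor of $Y$ reads a source in $U_Y\setminus\bigcup_iU_{C_i}$. Thus $\theta_0$ is the true conditional probability of the realized $Y$ given its parents and all $U_{C_i}$. Hence $\mathbb E\log(1/\theta_0)\le H(Y)$.

For $j\ge1$, start from $\{Y\}\cup Pa(Y)\cup C_1\cup\dots\cup C_j$ and close it under taking parents of vertices other than $Y$. Call the result $A$. A spouse of $C_j$ in $A\cap\mathbf X$ would give (C1), or a leak avoiding $Y$ from $C_j$ to some $C_i$ with $i\le j$. So Lemma A.2(i) applies to $C_j$.

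Under $\mathrm{do}(Y=y)$, condition on $O_A$ and the sources outside $U_{C_j}$. Then $\theta_j$ is fixed, and by (i) it is the conditional mean of $\theta_{j-1}$. Thus $\mathbb E_y[\theta_{j-1}/\theta_j]\le1$, with $0/0=0$. By (2) and Jensen's inequality, $\mathbb E\log(\theta_{j-1}/\theta_j)\le\log n$. Altogether,

$$R(q)\le H(Y)+(k+2p)\log n\le(3p+1)\log n.\qquad∎$$

### A.3 BUILDING MODELS

For the lower bounds we treat each piece as a single variable. A *script* consists of the following.

- Independent finite random variables, each placed on a source. Such a variable is available to every vertex that reads that source.
- *Signals.* A signal $x$ copies a variable $h$ available to some $Z\in\mathbf X$. It travels along a directed path to a piece or to $Y$, without passing through $Y$.
- A formula for $Y$ in terms of its available variables and its signals.
- For each piece $C$, an output $\xi_C$. It may use all variables available within $C$ and all signals sent to $C$. It may also use $Y$ if $C$ contains a child of $Y$. Unspecified outputs are constant.

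In the *real run*, each signal equals the variable it copies. In the *frozen run*, the signals are held at their observed values and all variables are drawn afresh. The *weight* of a label $t$ is the frozen probability that $Y=t$ and that the outputs take their observed values.

**Lemma A.3.** *Every script is realized by a model on $G$, possibly with zero probabilities, in which $Y$, the signals and the outputs follow the real run, and $q(t)$ is proportional to the weight of $t$. Likewise, each $Q_D(O^t)$ is proportional to the factor of that weight contributed by $D$.*

The proof uses the representation of functions by group products [11, 4] and their randomization [7, 6].

*Proof.* Each vertex that sends or passes on a signal gets a coordinate that copies it.

For a piece $C$, embed the range of $\xi_C$ in a power $\mathbb G$ of the alternating group $A_5$. Commutators generate $\mathbb G$. We claim that every $\mathbb G$-valued function of finitely many finite arguments is a product of functions of one argument each. Such products form a group under pointwise multiplication. Fix a point $z$. For every $g$, this group contains the function that equals $g$ when the first $j$ arguments agree with $z$, and 1 otherwise. This follows by induction on $j$: take commutators with functions of argument $j$ supported at $z_j$, and multiply them. Multiplying such point functions over all $z$ proves the claim.

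So $\xi_C=g_1\cdots g_L$, where each $g_l$ can be computed at a single vertex $v_l\in C$. Insert identity factors so that $v_l$ and $v_{l+1}$ are equal or spouses. Place an independent uniform key $\kappa_l\in\mathbb G$ on a source they both read, and set $\kappa_0=\kappa_L=1$. Give $v_l$ the coordinate $\kappa_{l-1}^{-1}g_l\kappa_l$, which no other vertex uses.

Given the script variables, these coordinates are uniform among the $L$-tuples with product $\xi_C$, independently across pieces. Under $\mathrm{do}(\mathbf x)$, every signal coordinate is constant at its observed value. Hence each block kernel is its frozen probability times a constant, and (1) gives the claim about $q$.

Finally, vertices outside $\mathbf O$ copy values along the paths of Definition 2.4, using a separate coordinate for each path. ∎

To obtain positive models, let each vertex output a uniform value with probability $\eta$, and let $\eta\to0$. At every outcome of the real run the true label has positive weight, so $q$ and $q_\beta$ converge there. Losses are nonnegative, so the lower bounds below survive this limit.

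Script variables are uniform unless stated otherwise. To *use* a leak $b\leftrightarrow Z\to\cdots\to b'$ means to place a variable $h$ on a source read by $b$ and $Z$, and to send it to $b'$ as a signal $x$. We write $e_h$ for a unit vector.

### A.4 THEOREM 3.3(c)

**(C1).** Use the leak with $h\in\{1,\dots,s\}$. If it starts at $Y$, set $Y=\mathbf 1[h=x]$. If it starts in a tied piece, let that piece share $r\in\{0,1\}^s$ with $Y$, and set $Y=r_x$ and $\xi=r\oplus e_h$. Then $Y=\xi_x\oplus\mathbf 1[h=x]$, and $\xi$ is independent of $h$.

In both cases $h=x$ always holds in the real run, but has conditional probability $1/s$ in the frozen run. So $q(Y)=1/s$ surely.

**(C2).** Let $Y$ be a fair bit known to the piece, either through a child of $Y$ or through a shared source. Use the leak with $h\in\{1,\dots,s\}$ and set $\xi=Y\oplus\mathbf 1[h=x]$. Again $q(Y)=1/s$ surely.

**(C3).** Let $d$ be odd. Use the $k$ leaks with $h_i\in\{0,1\}^d$, so that $x_i=h_{i-1}$ cyclically in the real run. Let piece $i$ share $r_i\in\{0,1\}^d$ with $Y$. Set

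$$\nu_i=h_i\oplus x_i,\qquad \xi_i=r_i+\nu_i\in\{0,1,2\}^d,\qquad Y=\text{majority of the bits of }r_1\oplus\dots\oplus r_k .$$

In the frozen run the $\nu_i$ are independent and uniform. So given the outputs, $r_{ij}$ equals $\xi_{ij}/2$ if $\xi_{ij}\ne1$, and is an independent fair bit otherwise.

Call coordinate $j$ *open* if $\xi_{ij}\ne1$ for all $i$. In the real run the number of open coordinates is binomial with parameters $d$ and $2^{-k}$. Also $\bigoplus_i\nu_i=0$, so every open coordinate has $\bigoplus_ir_{ij}=0$.

The predictor therefore sees a positive fraction of known zeros and treats the other bits as independent and fair. By the law of large numbers, $q(1)\to0$ in probability as $d\to\infty$. But $Y$ is a fair bit. ∎

### A.5 THE LOWER BOUND IN THEOREM 3.3(b)

**Lemma A.4.** *Let $\Delta$ be a loopless digraph on some sources of side blocks. Suppose that for each arc $u\to u'$, some $Z\in\mathbf X$ reads $u$ and has a directed path avoiding $Y$ to the block of $u'$. Then $\rho(q_\beta)\ge\sigma_\beta(\Delta)$.*

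*Proof.* Take an index code $\phi$. Place each message $h_u$ on its source and send it along the arcs. Let $Y=(\mu,t)$, where $\mu$ is a bit equal to 1 with probability $\delta$, and $t$ is uniform on the $m$ code values. For each of its sources $u$ in $\Delta$, a block outputs $h_u$ if $\mu=0$. If $\mu=1$, it outputs the result of applying the decoder of $u$ to $t$ and the signals.

Suppose $\mu=0$ in the real run. The tempered weight of the true label is $\frac{1-\delta}m\prod_us_u^{-\beta_u}$. The label $(1,\phi(h))$ reproduces all outputs with certainty, so its tempered weight is $\delta/m$. Hence

$$R(q_\beta)\ge(1-\delta)\Big(\sum_u\beta_u\log s_u+\log\delta\Big),\qquad n=2m.$$

Apply this to higher and higher powers of the code, and then let $\delta\to0$. ∎

Now assume the hypotheses of (b). Limits below are taken as $s\to\infty$ and then $\delta\to0$.

**Case 1: some block leaks to $\{Y\}$.** It is a side block, since (C1) fails. Use the leak with $h\in\mathbb Z_s$. Let $Y=(1,x)$ with probability $\delta$, and otherwise $Y=(0,t)$ with $t$ uniform in $\mathbb Z_s$. The block outputs $h$ if the first entry of $Y$ is 0, and the second entry of $Y$ otherwise.

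When the first entry is 0, the true label has weight $(1-\delta)/s^2$ and $(1,x)$ has weight $\delta$. Since $n=2s$, we get $\rho\ge2$.

In the remaining cases all leaks between blocks avoid $Y$. Take a simple cycle of $\Gamma$, of length $k$.

**Case 2: the cycle misses $D_0$.** Here $2\le k\le p$, since (C2) fails. Choose one source for each leak on the cycle. The differences $h_i-h_{i-1}\in\mathbb Z_s$ form an index code with $m=s^{k-1}$. Lemma A.4 gives $\rho\ge k/(k-1)$.

If the cycle contains $D_0$, it gives sets $C_0,\dots,C_k$, each leaking to the next. Here $C_0$ is $\{Y\}$ or a tied piece, $C_k$ is a tied piece, and $C_1,\dots,C_{k-1}$ are distinct side blocks. So $k\le p$. If $C_0=C_k$, that piece emits both outputs assigned below.

**Case 3: the cycle contains $D_0$ and $k=1$.** Use the leak with $h\in\{1,2,3,4\}$. Let $C_1$ share $r'\in\{0,1\}^4$ with $Y$ and output $\xi_1=r'_x$. If $C_0$ is a piece, let it share $r\in\{0,1\}^4$ with $Y$ and output $\xi_0=r\oplus e_h$. If $C_0=\{Y\}$, put $r=e_h$ and $\xi_0=0$. Set $Y=r\oplus r'$.

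In the frozen run, $h$ is independent of the outputs. Given $h$ and the outputs, the three bits $Y_j$ with $j\neq x$ are uniform, and $Y_x=(\xi_0)_x\oplus\xi_1\oplus\mathbf 1[h=x]$. Thus $q(Y)=\frac18\cdot\frac14$ surely, while $n=16$. So $\rho\ge5/4$.

**Case 4: the cycle contains $D_0$ and $k\ge2$.** Work in $\mathbb Z_s$. Use the leaks with $h_0,\dots,h_{k-1}$, so that $C_i$ receives $x_i=h_{i-1}$. Let $C_k$ share $h_k$ with $Y$. If $C_0$ is a piece, let it share $r$ with $Y$ and put $I=\{0,2,\dots,k\}$. Otherwise put $r=-h_0$ and $I=\{2,\dots,k\}$. Let $j=|I|$.

For $i\in I$, draw $t_i\in\mathbb Z_s$ and a bit $\mu_i$ equal to 1 with probability $\delta$. Place them on a source shared by $Y$ and $C_i$ if $C_i$ is tied, and on the private source of $Y$ otherwise. Set

$$Y=\big(c,(\mu_i,t_i)_{i\in I}\big),\qquad c=h_k+r.$$

The default outputs are

$$\xi_0=h_0+r\ \ (\text{if }0\in I),\qquad \xi_1=h_1-x_1-c,\qquad \xi_i=h_i-x_i\ \ (i\ge2).$$

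For $i\in I$, the output is instead $t_i$ when $\mu_i=1$. The side block $C_1$ instead outputs $-\sum_{i\in I}t_i$ when all $\mu_i=1$.

Suppose all $\mu_i=0$, which has probability $(1-\delta)^j$. In the frozen run, $c$ and the $j+1$ default outputs are independent and uniform. So the true label has weight at most $s^{-j}s^{-(j+2)}$.

In the real run the outputs sum to zero. Every label with $\mu_i=1$ and $t_i=\xi_i$ for all $i\in I$ therefore reproduces them with certainty, whatever its entry $c$. These labels have total weight $(\delta/s)^j$. Hence $q(Y)\le\delta^{-j}s^{-(j+2)}$, while $n=2^js^{j+1}$. This gives $\rho\ge(j+2)/(j+1)$, with $j\le p$.

In every case $\rho\ge1+1/(p+3)$. This completes the proof of Theorem 3.3. ∎

### A.6 THEOREMS 3.5 AND 3.6

We use three standard facts.

- Projection preserves d-separation among the retained vertices [20].
- Two vertices are d-connected given $B$ if they are joined by a walk whose non-colliders lie outside $B$ and whose colliders are ancestors of $B$ or of the endpoints. This follows from the augmented-graph criterion of [14].
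- The kernel of a C-component of an ancestral subgraph is identifiable [18].

**Lemma A.5.** *Let $q$ be a graph surgery estimator. Choose $v$ and $Z$ in one of two ways:*

- *$v=Z=Y$; or*
- *$Y$ has no parents, $v\in\mathbf W$ is adjacent to $Y$ in $G'$, and $Z$ is the neighbor of $Y$ on a path of $G$ that produces this edge.*

*If $S\in Pa_G(F_Z)$, then the block $D$ containing $v$ leaks to $\{v\}$.*

*Proof.* Project onto $\mathbf O\cup\{S\}$. Projection commutes with deleting the edges into $\mathbf X$. So $S$ has no child in a block: otherwise a path whose interior vertices are all colliders in $\mathbf W$ would connect $S$ to $Y$ after that deletion.

Let $A=An_{G'}(\{Y,v\})$, and suppose that $D$ does not leak to $\{v\}$. Then $A$ contains no spouse of $D$ from $\mathbf X$. A path that connects $S$ to $v$ given $A\setminus\{v\}$ has all interior vertices in $A$, so they are all colliders. Since $v$ has no child in $A$, the path has the form $S\to u\leftrightarrow\cdots\leftrightarrow v$. This puts $u$ in $D$, which is impossible. Hence $A\setminus\{v\}$ separates $S$ from $v$, also in $G$.

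However, $G$ contains a walk $S\to m\leftrightarrow\cdots\leftrightarrow Z\to\cdots\to v$ whose bidirected part lies in $F_Z$. Its colliders are ancestors of $\{Y,v\}$ and its non-colliders lie outside $\mathbf O$. This contradicts the separation. ∎

Taking $v=Y$ proves Theorem 3.5 and justifies step 1 of Safe-IP.

Suppose step 4 is reached, and let $q$ be a graph surgery estimator. The vertex $Y$ has no parents. It must be adjacent in $G'$ to some $v\in\mathbf W$, or else (1) would give $q=P(Y)$. By Lemma A.5, $\Gamma$ has a loop, so $q$ is not safe.

Now suppose a query is returned, with $Z=Y$ in step 2. Then $\mathbf K=F_Z\cup\{Y\}$ and $\mathbf X=Pa_G(\mathbf K)$. We check four properties.

- *Invariance.* In $G_{\overline{\mathbf X}}$, the set $\mathbf O\cup\{S\}$ is ancestral and $S$ is isolated in it.
- *Identifiability.* The query is proportional to $Q_{F_Z}$ if $Y\in F_Z$, and to $P(y)Q_{F_Z}$ otherwise.
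- *Nontriviality.* Let $Y$ and its parent (step 2), or $Y$ and $Z$ (step 3), be noisy copies of one fair bit, with all other variables independent. Then $q\ne P(Y)$.
- *Safety.* All parents of $F_Z$ lie in $\mathbf O$, and all its spouses in $An_G(\mathbf O)$ lie in $F_Z$. So $F_Z$ is a block that sends no leak. If $Y\notin F_Z$, the only other block is the parentless $\{Y\}$, which receives none. Thus $\Gamma$ is acyclic.

Each $F_Z$ is found by two graph traversals, which gives the running time. ∎

### A.7 THEOREM 4.3 AND COROLLARY 4.4

The next lemma is a form of the multiletter characterization of index coding capacity [2]. Its covering step follows [1]. We prove it because we need a randomized $T$.

**Lemma A.6.** *Let $U=(U_i)$ be independent finite variables indexed by the vertices of a loopless digraph $\Delta$. For any jointly distributed finite variable $T$,*
$$\sum_i\beta_iI(U_i;T\mid U_{N(i)})\le\sigma_\beta(\Delta)\,I(U;T).$$

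*Proof.* Let $r_i=I(U_i;T\mid U_{N(i)})=I(U_i;T,U_{N(i)})$ and $c=I(U;T)$. Fix $\varepsilon>0$ and work with words of $L$ independent copies. Give vertex $i$ a codebook of $s_i=\lceil e^{L(r_i-2\varepsilon)}\rceil$ independent words with the law of $U_i^L$.

Let uniform messages $h$ select words $u$, and draw $t$ from $P(t\mid u)$. Vertex $i$ guesses the first index whose word $u'$ satisfies

$$P(u'\mid t,u_{N(i)})\ge e^{L(r_i-\varepsilon)}P(u').$$

By the law of large numbers, with probability tending to one all true words pass and $P(t\mid u)\le e^{L(c+\varepsilon)}P(t)$. By Markov's inequality, each of the $s_i-1$ other words passes with probability at most $e^{-L(r_i-\varepsilon)}$. So for large $L$, with probability at least $\frac12$, all guesses are right and the bound on $P(t\mid u)$ holds.

If $t$ is instead drawn independently from $P(t)$, all guesses are therefore right with probability at least $\alpha=\frac12e^{-L(c+\varepsilon)}$. Fix codebooks and a value $t$ that attain this. We obtain a set $\Omega\subseteq\prod_i\mathbb Z_{s_i}$ of density at least $\alpha$ on which each $h_i$ is a function of $h_{N(i)}$.

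Every translate of $\Omega$ has the same property. By a union bound, some $m=\lceil(2+\sum_i\log s_i)/\alpha\rceil$ translates cover all message tuples. Naming a translate that contains $h$ is an index code with $\log m\le L(c+\varepsilon)+O(\log L)$. Let $L\to\infty$ and then $\varepsilon\to0$. ∎

*Proof of Theorem 4.3.* No leak reaches $D_0$, so all leaks between blocks avoid $Y$. Lemma A.4 and the trivial bound $\rho\ge1$ give the lower bound.

For the upper bound, let $U$ be the sources of the side blocks and $U_*$ the remaining sources. Since the query is layered, no ancestor of $D_0$ reads $U$. So $Y$ and the predictor $q_0(t)\propto Q_{D_0}(O^t)$ are functions of $U_*$. Lemma A.1 gives $R(q_0)\le H(Y)$.

Draw a label $T$ from $q_\beta$ using fresh randomness. With sums over side blocks,

$$-\log q_\beta(Y)=-\log q_0(Y)+\sum_D\beta_D\log\ell_D(T)-\log\frac{q_\beta(T)}{q_0(T)}.\tag{4}$$

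Condition on $U_*$. Then $q_0$ is a fixed distribution, so $\mathbb E\log(q_\beta(T)/q_0(T))\ge I(U;T)$.

Let $N_D$ be the sources in $U$ that are read by an ancestor of $D$ in $\mathbf X$. Let $N_D^+$ also include the sources of the other side blocks contained in $An(D)$. Then $\ell_D(t)$ depends only on $U_D$ and $N_D^+$. As $\Gamma$ has no loop and $Y$ is fixed, Lemma A.2(ii) shows that its mean over $U_D$ is 1. Jensen's inequality gives

$$\mathbb E\log\frac{\ell_D(T)\,P(U_D)}{P(U_D\mid T,N_D^+)}\le0,\qquad\text{that is,}\qquad \mathbb E\log\ell_D(T)\le I(U_D;T\mid N_D^+).$$

Order the sources within each block. Let $\Delta^+$ be the digraph in which a source of $D$ has as in-neighbors $N_D^+$ and the earlier sources of $D$. The chain rule and Lemma A.6 give

$$\sum_D\beta_D\,I(U_D;T\mid N_D^+)\le\sigma_\beta(\Delta^+)\,I(U;T).$$

Every index code for $\Delta^+$ is also one for $\Delta$. Indeed, $D'\subseteq An(D)$ is a partial order on side blocks, and it implies $N_{D'}\subseteq N_D$. A decoder that knows the messages of $N_D$ can thus decode, in order, all messages of all blocks $D'\subseteq An(D)$, ending with $D$ itself. Hence $\sigma_\beta(\Delta^+)\le\sigma_\beta(\Delta)$.

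The last two terms of (4) therefore have conditional mean at most $(\sigma_\beta(\Delta)-1)I(U;T)$. Since $0\le I(U;T)\le\log n$, averaging over $U_*$ gives

$$R(q_\beta)\le H(Y)+\max\{0,\sigma_\beta(\Delta)-1\}\log n .$$

Together with the lower bound, this proves both claims. ∎

*Proof of Corollary 4.4.* The parents of $W_i$ are independent of its sources, so $Q_{W_i}=P(w_i\mid y,x_{N(i)})$. This gives the formula and identifiability. The vertex $S$ is isolated in $G_{\overline{\mathbf X}}$, and the query is nontrivial and layered.

Its coding digraph is $\Delta$ together with the private source of each $W_i$. That source has in-neighbors $N(i)$ and no outgoing arcs. Merging the two messages of each $W_i$ turns a code for this digraph into a code for $\Delta$. Conversely, the private messages can be taken trivial. The two sum capacities agree, and $\sigma(\Delta)\ge1$, so Theorem 4.3 gives $\rho=\sigma(\Delta)$. ∎
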